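# Analysis of Bilinear VB for Nearly Rank-One Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes with a bilinear Gaussian factorization (VB-BG) is known to lose its ability to find sparse solutions as the columns of the design become correlated. We ask what it computes instead, and answer this for designs approaching rank one. First, the VB-BG cost converges to an explicit penalty on the singular values of a lifted matrix of the form $\Phi\,\mathrm{diag}[x]\,\Phi^\top$. Depending on the noise parameter, this penalty is the nuclear norm, the rank, or a log-determinant. Second, for highly overcomplete designs and a noise parameter that does not vanish too quickly, the estimate converges to the weights of a polynomial interpolation formula of the highest possible degree. For unisolvent designs these are the Lagrange weights. Third, a definite amount of sparse recovery survives. For Gaussian designs, the limiting convex estimator recovers $k$-sparse vectors in $\mathbb R^m$ with a sharp transition at $\frac{3\pi}{8}\sqrt{km}$ measurements.

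## 1. INTRODUCTION

Consider estimating a sparse $x\in\mathbb R^m$ from $y\approx\Phi x$, where $\Phi=[\phi_1,\dots,\phi_m]\in\mathbb R^{n\times m}$ has rank $n\ge2$. Two variational Bayesian (VB) approaches are available. VB-GSM places a Gaussian scale mixture prior on $x$ (Bishop & Tipping, 2000). VB-BG writes $x=a\odot b$, places Gaussian priors on the factors, and approximates the posterior by $q(a)q(b)$ (Zhou et al., 2015; Wipf, 2016). The optimal factors are Gaussian, say $\mathcal N(\bar a,\Sigma_a)$ and $\mathcal N(\bar b,\Sigma_b)$, and the estimate is $\bar a\odot\bar b$.

Wipf (2016) compared the two methods under non-informative priors, introducing correlation by replacing $(y,\Phi)$ with $(\Psi y,\Psi\Phi)$ for an invertible $\Psi$. With noise parameter $\lambda$, the VB-BG cost of an estimate $x$ is then

$$\mathcal L(x)\triangleq\inf_{\bar a\odot\bar b=x;\ \Sigma_a,\Sigma_b\succ0}\ \tfrac1\lambda\,\mathrm E_q\big\|\Psi\big(y-\Phi(a\odot b)\big)\big\|_2^2-\log|\Sigma_a\Sigma_b|.\tag{1}$$

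He showed that the methods agree for orthonormal designs, and that only VB-GSM is invariant to $\Psi$ in the noiseless limit. His Proposition 2.4 sends $\Psi$ to a rank-one matrix with the variational parameters held fixed, and obtains a cost with no preference for sparsity. He likened this to the trace Lasso (Grave et al., 2011), which becomes the $\ell_2$ norm in the same limit.

That limiting cost is unbounded below and does not select an estimate. The estimate is decided by terms that the limit discards, and to our knowledge it has not been identified. Exact descriptions of bilinear VB are available for fully observed matrices (Nakajima et al., 2013) and, under an isotropy assumption, for mean-field linear networks (Zhang & Randrianarisoa, 2026). Neither covers a correlated underdetermined design.

We fix a unit vector $v$ and take

$$\Psi=vv^\top+\epsilon\,(I-vv^\top),\qquad\epsilon\to0.\tag{2}$$

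Throughout we assume that $w_0\triangleq v^\top y$ and all $w_i\triangleq v^\top\phi_i$ are nonzero. We call $x$ *feasible* if $\Phi x=y$, and we put $c\triangleq\sum_{i=0}^m\big(1+\log(w_i^2/\lambda)\big)$. Our results are as follows.

- Section 2 determines $\mathcal L(x)$ on the feasible set up to an explicit error. The sparse estimation problem turns into an affine rank minimization problem.
- Section 3 resolves the ties that this leaves when $m$ is large. The estimate converges to an optimal polynomial interpolation formula.
- Section 4 locates the exact sparse recovery threshold of the limiting convex estimator for Gaussian designs.

The propositions are proved in the Appendix.

## 2. CASE I: A PENALTY ON SINGULAR VALUES

Define the lifted matrix and the scalar function

$$M(x)\triangleq\sum_{i=1}^m\frac{x_i}{w_i}\phi_i\phi_i^\top-\frac{yy^\top}{w_0},\tag{3}$$

$$g(u)\triangleq\min_{\rho>0}\big\{\rho^2-\log\rho^2-1+2\rho u\big\}=\frac{2u}{u+\sqrt{u^2+4}}+2\,\mathrm{arsinh}\frac u2,\qquad u\ge0.\tag{4}$$

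The minimizer in (4) satisfies $\rho^2+\rho u=1$. The function $g$ is increasing and concave, with $g(u)\sim2u$ at zero and $g(u)=\log u^2+1+o(1)$ at infinity. For feasible $x$ we have $M(x)v=0$, so $M(x)$ has rank at most $n-1$. We write $s_1[\cdot]\ge s_2[\cdot]\ge\cdots$ for singular values.

**Proposition 2.1.** *Let $\theta\triangleq\epsilon^2/\sqrt\lambda$. For every feasible $x$ there is a constant $K=K(\Phi,v,x)$ such that, for all $\epsilon,\lambda\in(0,1]$,*

$$0\ \le\ \mathcal L(x)-c-\sum_{j=1}^{n-1}g\big(\theta\,s_j[M(x)]\big)\ \le\ \begin{cases}K(\lambda+\epsilon^2)&\text{if }\operatorname{rank}M(x)=n-1,\\ K(\lambda+\epsilon^2\lambda^{-1/3})&\text{otherwise.}\end{cases}\tag{5}$$

The function $g$ is familiar. For an orthonormal design, $\sum_ig(|x_i|/\sqrt\lambda)$ is, up to a constant, the sparsity penalty of VB-GSM (Wipf et al., 2011), and hence also of VB-BG. Correlation thus leaves the penalty function unchanged and moves its argument from the entries of $x$ to the singular values of $M(x)$.

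The order of limits in Wipf (2016) has $\lambda\to0$ first, so that $\theta\to\infty$. At feasible points with $\operatorname{rank}M(x)=n-1$, (5) then gives

$$\mathcal L(x)-c-(n-1)(1+\log\theta^2)\ \longrightarrow\ \sum_{j=1}^{n-1}\log s_j[M(x)]^2.\tag{6}$$

This explains the failure he observed. The right side tends to $-\infty$ near every solution with fewer than $n$ nonzeros. It also does so near any dense solution at which signed coefficients cancel in a single determinant.

The next result describes the minimizers. The weak singular values of $\Psi\Phi$ have order $\epsilon$, so $\lambda\le\epsilon^2$ means that the assumed noise does not exceed them in order of magnitude.

**Proposition 2.2.** *Let $\epsilon\to0$ with $\epsilon^6\le\lambda\le\epsilon^2$ and $\theta\to\theta_*\in[0,\infty]$. Suppose $\mathcal L(\hat x)\le\inf\mathcal L+o(g(\theta))$. Then every limit point of $\hat x$ is feasible and minimizes, over the feasible set,*

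$$\begin{cases}\|M(x)\|_*&\text{if }\theta_*=0,\\ \sum_jg\big(\theta_*s_j[M(x)]\big)&\text{if }0<\theta_*<\infty,\\ \operatorname{rank}M(x)&\text{if }\theta_*=\infty.\end{cases}\tag{7}$$

*If $\theta_*<\infty$ and the matrices $\phi_i\phi_i^\top$ are linearly independent, then $\hat x$ is bounded.*

Independence holds for generic designs with $m\le n(n+1)/2$. For these designs and $\epsilon^4\ll\lambda\le\epsilon^2$, VB-BG therefore reduces to the convex program

$$\min_x\ \|M(x)\|_*\quad\text{s.t.}\quad\Phi x=y.\tag{8}$$

## 3. CASE II: POLYNOMIAL INTERPOLATION

For generic designs with $m>n(n+1)/2$, infinitely many feasible points have $M(x)=0$, and a finer scale decides among them. Choose orthonormal coordinates with $v$ as the first axis, and write

$$\phi_i=w_i\,(1,t_i),\qquad y=w_0\,(1,t_0),\qquad z_i\triangleq w_ix_i/w_0,\tag{9}$$

where $t_i\in\mathbb R^r$ and $r\triangleq n-1$. We regard $z$ as the weights of an interpolation formula $f(t_0)\approx\sum_iz_if(t_i)$. Its error on polynomials is described by the tensors

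$$E_j(z)\triangleq\sum_{i=1}^mz_i\,t_i^{\otimes j}-t_0^{\otimes j}.$$

Feasibility means $E_0=E_1=0$, that is, exactness on affine functions.

Assume $t_0$ is not one of the nodes $t_1,\dots,t_m$. Let $p$ be the least degree of a polynomial that vanishes at all nodes but not at $t_0$. Since $\Phi$ has rank $n$, we have $p\ge2$. By linear duality, the set

$$\mathcal E\triangleq\{z:E_0(z)=\dots=E_{p-1}(z)=0\}$$

is nonempty, and $E_p(z)\neq0$ on it. So $\mathcal E$ consists of the formulas with the highest attainable degree of exactness.

To measure their leading error, we use tensor-train factorizations (Oseledets, 2011). For a tensor $E$ of order $p$, let

$$\|E\|_{\rm tt}\triangleq\inf\Big\{\prod_{j=1}^p\|A^{(j)}\|_F\ :\ E_{l_1\dots l_p}=A^{(p)}_{l_p}\cdots A^{(1)}_{l_1}\Big\}.$$

Here $A^{(j)}_l\in\mathbb R^{d_j\times d_{j-1}}$ with $d_0=d_p=1$ and the other $d_j$ arbitrary, and $\|A^{(j)}\|_F^2=\sum_l\|A_l^{(j)}\|_F^2$. For $p=2$ this is the nuclear norm (Srebro et al., 2005).

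**Proposition 3.1.** *Assume that polynomials of degree at most $p$ can take arbitrary values at the nodes. Let $\lambda\to0$ and $\vartheta\triangleq\epsilon^2(w_0^2/\lambda)^{1/p}\to0$. Then*

$$\inf\mathcal L=c+\big(p\,\nu^{2/p}+o(1)\big)\vartheta,\qquad\nu\triangleq\min_{z\in\mathcal E}\|E_p(z)\|_{\rm tt}.\tag{10}$$

*If $\mathcal L(\hat x)\le\inf\mathcal L+o(\vartheta)$, then the corresponding $\hat z$ is bounded, and each of its limit points lies in $\mathcal E$ and attains $\nu$.*

The assumption holds for almost every $\Phi$, simultaneously for all admissible $y$. Indeed, evaluation at generic nodes is either injective or surjective in each degree, and in degree $p$ it is not injective.

**Lagrange Weights:** Suppose $m=\binom{r+d}{d}$ and the nodes are unisolvent for degree $d$. Then $p>d$ and $\mathcal E$ is a single point. Hence $\hat z_i\to\ell_i(t_0)$, where $\ell_i$ is the $i$-th Lagrange polynomial. For example, take $\phi_i=(1,t_i)$ with nodes $-3,-1,1,3$, and $y=(1,0)$. VB-BG converges to $\frac1{16}(-1,9,9,-1)$, whereas the minimum $\ell_2$-norm solution is $\frac14(1,1,1,1)$.

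**Loss of Sparse Solutions:** Generic designs with $m\ge n(n+1)/2$ have $p\ge3$. Every limit point then has $M(x)=0$, so that $\sum_i(x_i/w_i)\phi_i\phi_i^\top$ has rank one. This excludes every vector with between $2$ and $n$ nonzeros.

Polynomial interpolation also arises in the flat limit of kernel methods (Driscoll & Fornberg, 2002; Barthelmé et al., 2023). There the high-degree polynomials come from the Taylor expansion of the kernel. Here the likelihood sees only affine functions of the nodes, and all higher degrees are produced by the factorized inference.

## 4. HOW MUCH SPARSE RECOVERY SURVIVES

We return to (8). Let $\phi_i=(1,t_i)$ with independent $t_i\sim\mathcal N(0,I_r)$, and let $v$ be the first axis. The transformed columns $(1,\epsilon t_i)$ are small Gaussian perturbations of a common vector.

**Proposition 4.1.** *Let $n\to\infty$ with $\log^7n\le k\le n/\log^8n$ and $\sqrt{km}/n\to\beta\in(0,\infty)$. Put $\beta_*\triangleq8/(3\pi)$. The following hold with probability tending to one.*

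*(i) If $\beta<\beta_*$, then every $k$-sparse $x_0$ with $\mathbf 1^\top x_0\ne0$ is the unique solution of (8) for $y=\Phi x_0$.*

*(ii) Suppose $\beta>\beta_*$, and $x_0$ has a fixed support of size $k$ with iid $\mathcal N(0,1)$ entries independent of $\Phi$. Then every solution $\hat x$ of (8) satisfies $\|\hat x-x_0\|_1\ge\delta\|x_0\|_1$, where $\delta=\delta(\beta)>0$.*

By Proposition 2.2, this is the recovery threshold of VB-BG when we first let $\epsilon\to0$, say with $\lambda=\epsilon^3$, and then let the dimensions grow. The required $\frac{3\pi}8\sqrt{km}$ measurements are far fewer than $m$, but far more than the $O(k\log(m/k))$ that suffice for $\ell_1$ minimization.

**Comparison with VB-GSM:** The choice $\lambda=\epsilon^3$ does not harm VB-GSM. Suppose that any $n$ columns of $\Phi$ are independent and that $x_0$ is the only feasible vector with fewer than $n$ nonzeros. For a fixed $k$-sparse $x_0$, this holds generically once $n>k$. Up to a constant, VB-GSM minimizes

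$$(y-\Phi x)^\top\Lambda^{-1}(y-\Phi x)+\sum_i\gamma_ix_i^2+\log\big|\Lambda+\Phi\,\mathrm{diag}[\gamma]^{-1}\Phi^\top\big|$$

over $x$ and $\gamma$, where $\Lambda=\lambda\Psi^{-2}$ satisfies $\epsilon^3I\preceq\Lambda\preceq\epsilon I$. Testing $x_0$ shows that the infimum tends to $-\infty$. The log-determinant is at least $3n\log\epsilon$, so the residual of a near-minimizer tends to zero. By Cauchy–Binet, the cost is also at least a constant plus the logarithm of the product of the $n$ largest $x_i^2$. That product therefore tends to zero, which forces $x\to x_0$.

## 5. DISCUSSION

Under strong correlation, VB-BG behaves as if $y$ were a single column missing from the dictionary, and it returns weights for interpolating that column from the available ones. With few columns it cannot interpolate quadratics, and minimizing the quadratic error happens to recover sufficiently sparse vectors. With many columns it interpolates accurately and sparsity is lost.

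The results concern the cost and its near-global minimizers, under flat priors and a single spectral gap. They do not show that the VB iterations reach those minimizers. For $\lambda\ll\epsilon^6$, they also leave the cost at rank-deficient points undetermined.

## APPENDIX: PROOFS

### A.1. Reformulation of the Cost

Use the coordinates (9) and replace $a_i$ by $w_ia_i/w_0$. This reduces (1) to the case where all $w_i=1$ and the noise parameter is $\sigma^2\triangleq\lambda/w_0^2$. It preserves $\mathcal L-c$ and the products $\theta s_j[M]$. We work in this normalization, so that $x=z$, $\theta=\epsilon^2/\sigma$ and $\vartheta=\epsilon^2\sigma^{-2/p}$.

Index $\mathbb R^{m+1}$ by $0,\dots,m$. Put $J=\mathrm{diag}[-1,1,\dots,1]$ and $T_l=\mathrm{diag}[t_{0l},\dots,t_{ml}]$ for $l\le r$. Write the second moment matrices of $(1,a)$ and $(1,b)$ as $UU^\top$ and $VV^\top$, where $U,V$ range over invertible matrices with first row $e_0^\top$. Then $Ue_0=(1,\bar a)$ and $|\Sigma_a|=|U|^2$, and similarly for $V$. Define

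$$R=\sigma^{-1}U^\top JV,\qquad N_l=V^{-1}T_lV,\qquad R_l=\epsilon RN_l.$$

Up to sign, the residual in (1) has components $(1,a)^\top J(1,b)$ and $\epsilon(1,a)^\top JT_l(1,b)$. By independence, $\mathrm E[(1,a)^\top Q(1,b)]^2=\|U^\top QV\|_F^2$ for any $Q$. The objective in (1) therefore equals

$$c+D(R)+\sum_l\|R_l\|_F^2,\qquad D(R)\triangleq\sum_j\big(s_j[R]^2-\log s_j[R]^2-1\big)\ge0.\tag{11}$$

Direct multiplication gives

$$E_j(z)_{l_1\dots l_j}=\sigma\,e_0^\top R\,N_{l_j}\cdots N_{l_1}e_0.\tag{12}$$

Apart from the constraint on first rows, (11) is the operator scaling objective of Gurvits (2004).

### A.2. Proof of Proposition 2.1

**Lower Bound:** For invertible $R$ and $A,B\in\mathbb R^{(m+1)\times r}$, we claim that

$$D(R)+\|A\|_F^2+\|B\|_F^2\ge\sum_{j\le r}g\big(s_j[B^\top R^{-1}A]\big).\tag{13}$$

By (4), $ug'(u)=2(1-\rho^2)$ increases with $u$, so $g\circ\exp$ is convex and increasing. The singular values of a product are weakly log-majorized by the products of the singular values (Horn & Johnson, 1991, §3.3). The right side of (13) is thus at most $\sum_{j\le r}g(s_j[A]s_j[B]/\rho_j)$, where $\rho_j=1/s_j[R^{-1}]$. Taking $\rho=\rho_j$ in (4) and using $2s_j[A]s_j[B]\le s_j[A]^2+s_j[B]^2$ proves (13).

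Now let $z$ be arbitrary and put $\mu=E_1(z)$, so that $(R_l)_{00}=\epsilon\mu_l/\sigma$. Let the $l$-th columns of $A$ and $B$ be $R_le_0$ and $R_l^\top e_0$, each with its $0$-th entry set to zero. The first-row constraints give

$$e_0^\top R^{-1}R_l=\epsilon t_{0l}e_0^\top,\qquad R_lR^{-1}e_0=\epsilon t_{0l}e_0,\qquad e_0^\top R^{-1}e_0=-\sigma.$$

Together with (12), these yield

$$B^\top R^{-1}A=\theta\big(E_2(z)-\mu t_0^\top-t_0\mu^\top-\mu\mu^\top\big)=\theta\,C(z),$$

where $C(z)\triangleq\sum_iz_it_it_i^\top-(\sum_iz_it_i)(\sum_iz_it_i)^\top$. The entries of $A$, the entries of $B$ and the numbers $(R_l)_{00}$ come from distinct entries of the $R_l$. So (11) and (13) give

$$\mathcal L(z)-c\ \ge\ \frac{\epsilon^2}{\sigma^2}\|\mu\|_2^2+\sum_jg\big(\theta s_j[C(z)]\big).\tag{14}$$

For feasible $z$ we have $\mu=0$ and $M(z)=0\oplus C(z)$, which proves the lower bound.

**Upper Bound:** Let $z$ be feasible. Rotate $\mathbb R^r$ so that $C(z)=\mathrm{diag}[\kappa_1,\dots,\kappa_r]$, with $\kappa_l\ne0$ exactly for $l\le r_0$. Put $\tau_l=(t_{il}-t_{0l})_{i=1}^m$. These vectors are independent because $\Phi$ has full row rank, and they satisfy

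$$z^\top\tau_l=0,\qquad(z\odot\tau_l)^\top\tau_{l'}=\kappa_l\delta_{ll'}.$$

Since $\mathbf 1^\top z=1$, the dot product pairs $\mathbf 1^\perp$ and $z^\perp$ nondegenerately. Let the columns of $X$ and $Y$ be bases of $\mathbf 1^\perp$ and $z^\perp$ respectively, and take

$$U=\begin{pmatrix}1&0&0\\ z&\sigma z&\sqrt\sigma X\end{pmatrix},\qquad V=\begin{pmatrix}1&0&0\\ \mathbf 1&\sigma\mathbf 1&\sqrt\sigma Y\end{pmatrix}.$$

Then $\bar a\odot\bar b=z$ and $R=\left(\begin{smallmatrix}0&1\\1&\sigma\end{smallmatrix}\right)\oplus X^\top Y$. The diagonal blocks of $R_l$ are $\epsilon t_{0l}\left(\begin{smallmatrix}0&1\\1&\sigma\end{smallmatrix}\right)$ and $\epsilon X^\top\mathrm{diag}[t_{1l},\dots,t_{ml}]Y$. Adding the off-diagonal blocks, we obtain

$$\begin{aligned}\mathcal L(z)-c\le{}&\sigma^2+D(X^\top Y)+(1+\sigma^2)\,\theta\sum_l\Big(\|X^\top\tau_l\|_2^2+\|Y^\top(z\odot\tau_l)\|_2^2\Big)\\&+O\big(\epsilon^2(1+\|X\|_F^2\|Y\|_F^2)\big).\end{aligned}\tag{15}$$

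Extend $q_l=\tau_l$, $l\le r$, to a basis $q_1,\dots,q_{m-1}$ of $z^\perp$. By subtracting multiples of $\tau_1,\dots,\tau_{r_0}$, arrange that $q_j\perp z\odot\tau_l$ whenever $j>r$ and $l\le r_0$. Let $q_j^*$ be the dual basis of $\mathbf 1^\perp$. Give $X$ and $Y$ the columns $\xi_jq_j^*$ and $\eta_jq_j$, where

$$(\xi_j,\eta_j)=\begin{cases}\big(\sqrt{\rho_j|\kappa_j|},\ \sqrt{\rho_j/|\kappa_j|}\big)&j\le r_0,\\ (1/L,\ L)&r_0<j\le r,\\ (L,\ 1/L)&j>r.\end{cases}$$

Here $\rho_j\le1$ is the minimizer in (4) at $u=\theta|\kappa_j|$, and $L$ is bounded away from zero.

An index $l\le r_0$ contributes $g(\theta|\kappa_l|)+O(\sigma^2)$ to the second and third terms of (15), because $\theta\rho_l|\kappa_l|\le1$. An index $r_0<l\le r$ contributes $O(\theta/L^2)$. The last term is $O(\epsilon^2L^4)$. Take $L=1$ if $r_0=r$, and $L=\sigma^{-1/6}$ otherwise. ∎

### A.3. Proof of Proposition 2.2

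The error in (5) is $o(g(\theta))$. If $\theta$ is bounded, this follows from $\lambda\le\epsilon\theta$ and $\epsilon^2\lambda^{-1/3}=\theta\lambda^{1/6}$, in the original variables. If $\theta\to\infty$, the error is bounded because $\lambda\ge\epsilon^6$.

In the three cases, $g(\theta s)/g(\theta)$ converges to $\psi(s)=s$, to $\psi(s)=g(\theta_*s)/g(\theta_*)$, and to $\psi(s)=\mathbb 1[s>0]$ respectively. By monotonicity, $\liminf g(\theta s')/g(\theta)\ge\psi(s)$ whenever $s'\to s$. For every feasible $z$, (5) gives

$$\limsup\frac{\mathcal L(\hat z)-c}{g(\theta)}\le\sum_j\psi\big(s_j[C(z)]\big).\tag{16}$$

In particular $\mathcal L(\hat z)-c=O(\theta)$, so (14) gives $\|E_1(\hat z)\|_2^2=O(\sigma)$. For nearly optimal $U,V$ we also have

$$E_0(\hat z)^2=\sigma^2R_{00}^2\le\sigma^2\big(2D(R)+2\big)\to0.$$

Limit points are therefore feasible. By (14) and (16) they minimize $\sum_j\psi(s_j[C])$.

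If $\theta_*<\infty$, then $\psi$ is unbounded, so (14) and (16) force $C(\hat z)$ to be bounded. Then $\sum_i\hat z_i\phi_i\phi_i^\top$ is bounded, which gives the last claim. ∎

### A.4. Proof of Proposition 3.1

We read $\nu$ as an infimum at first. The proof shows that it is attained.

**Upper Bound:** Any Euclidean norm on $\mathbb R^{m+1}$ has the form $\|V^{-1}h\|_2$. Suppose the projector $e_0e_0^\top$ has operator norm $1/\sigma$ in this norm, that is, $\|V^{-1}e_0\|_2\|V^\top e_0\|_2=1/\sigma$. Scale $V$ to have a first row of unit length, and put $U=\sigma JV^{-\top}$. Then $U$ also has a first row of unit length, and $R=I$. Right multiplication by orthogonal matrices makes both first rows equal to $e_0^\top$ without changing (11). Hence

$$\inf\mathcal L-c\le\epsilon^2\sum_l\|T_l\|_{\rm HS}^2,\tag{17}$$

with Hilbert–Schmidt norms taken in the chosen norm. For a single matrix, this tradeoff between eigenvalue conditioning and Frobenius norm was studied by Smith (1967).

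Fix $z\in\mathcal E$ and a factorization of $E_p(z)$, scaled so that every $\|A^{(j)}\|_F$ equals the same number $\gamma$. We may assume that no nonzero vector in $\mathbb R^{d_j}$ is annihilated by all products $A^{(p)}_{l_p}\cdots A^{(j+1)}_{l_{j+1}}$. Indeed, these common kernels are mapped into one another, and compressing to their orthogonal complements preserves the tensor and the bounds $\|A^{(j)}\|_F\le\gamma$.

Let $F_j\subset\mathbb R^{m+1}$ consist of the values at $t_0,\dots,t_m$ of polynomials of degree at most $j$. The hypothesis and the definition of $p$ give $F_p=\mathbb R^{m+1}$. Choose $H_j$ with $F_j=F_{j-1}\oplus H_j$ and $H_0=\mathbb R\mathbf 1$. Note that $T_lF_{j-1}\subset F_j$, and let $B_l^{(j)}:H_{j-1}\to H_j$ be the corresponding block of $T_l$.

The vectors $B^{(j)}_{l_j}\cdots B^{(1)}_{l_1}\mathbf 1$ span $H_j$. The vector $\tilde z=(-1,z)$ annihilates $F_{p-1}$, so

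$$\tilde z^\top B^{(p)}_{l_p}\cdots B^{(1)}_{l_1}\mathbf 1=E_p(z)_{l_1\dots l_p}.$$

We can therefore define linear maps $L_j:H_j\to\mathbb R^{d_j}$ by

$$L_j\,B^{(j)}_{l_j}\cdots B^{(1)}_{l_1}\mathbf 1=A^{(j)}_{l_j}\cdots A^{(1)}_{l_1}.$$

They are well defined: if a combination of the $B$-products vanishes, the same combination of $A$-products is annihilated by all continuations, and so is zero. They satisfy $L_jB_l^{(j)}=A_l^{(j)}L_{j-1}$, and $L_p=\tilde z^\top$ on $H_p$.

For $\delta\in(0,1)$, put norms on the $H_j$ by $\|\mathbf 1\|_{(0)}=1$ and $\|h\|_{(j)}^2=\|L_jh\|_2^2+\delta^{2j}\|h\|_2^2$ for $j\ge1$. In these norms,

$$\sum_l\|B_l^{(j)}\|_{\rm HS}^2\le\gamma^2+O(\delta^2).$$

This is immediate for $j=1$. For $j\ge2$, the isometries $h\mapsto(L_jh,\delta^jh)$ identify $B_l^{(j)}$ with a restriction of $A_l^{(j)}\oplus\delta B_l^{(j)}$.

For $s\ge1$, define a norm on $\mathbb R^{m+1}$ by $\|\sum_jh_j\|^2=\sum_js^{2j}\|h_j\|_{(j)}^2$, where $h_j\in H_j$. A block $H_j\to H_i$ is scaled by $s^{i-j}$, so

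$$\sum_l\|T_l\|_{\rm HS}^2\le s^2\big(p\gamma^2+O(\delta^2)\big)+O_\delta(1).$$

We also have $\|\mathbf 1\|=1$ and $\|e_0\|\ge s^p|\tilde z^\top e_0|=s^p$. Since $e_0e_0^\top\mathbf 1=e_0$, the operator norm of $e_0e_0^\top$ is at least $s^p$. It is continuous in $s$, so for small $\sigma$ it equals $1/\sigma$ at some $s\le\sigma^{-1/p}$. Apply (17), and then let $\delta\to0$ and $\gamma^p\to\nu$. This gives

$$\limsup\,(\inf\mathcal L-c)/\vartheta\le p\,\nu^{2/p}.\tag{18}$$

**Lower Bound:** Take $U,V$ within $o(\vartheta)$ of attaining $\mathcal L(\hat z)$, and put $Z_l=\sigma^{1/p}N_l$. By (11) and (18), $D(R)\to0$, so all singular values of $R$ tend to one. Thus

$$(\mathcal L(\hat z)-c)/\vartheta\ge(1-o(1))\sum_l\|Z_l\|_F^2-o(1),\tag{19}$$

and the $Z_l$ are bounded. With $f=R^\top e_0$, (12) reads

$$E_j(\hat z)_{l_1\dots l_j}=\sigma^{1-j/p}f^\top Z_{l_j}\cdots Z_{l_1}e_0.$$

Hence $E_j(\hat z)\to0$ for $j<p$, and $E_p(\hat z)$ is bounded. By the hypothesis on the nodes, $\hat z$ is bounded.

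Pass to any subsequence along which $\hat z$, $f$ and the $Z_l$ converge, and call the limits $z$, $f$ and $Z_l$. Then $z\in\mathcal E$ and $\|f\|_2=1$. The numbers $f^\top Z_{l_j}\cdots Z_{l_1}e_0$ are the entries of $E_p(z)$ for $j=p$. They vanish for $j>p$, because $E_j(\hat z)$ is bounded.

Let $\mathcal W_j$ be the span of all $Z_{l_i}\cdots Z_{l_1}e_0$ with $i\ge j$, and let $P_j$ be the orthogonal projector onto $\mathcal W_j\cap\mathcal W_{j+1}^\perp$. Since $Z_l\mathcal W_j\subset\mathcal W_{j+1}$ and $f\perp\mathcal W_{p+1}$,

$$E_p(z)_{l_1\dots l_p}=f^\top(P_pZ_{l_p}P_{p-1})\cdots(P_1Z_{l_1}P_0)\,e_0.$$

The $P_j$ are mutually orthogonal, so the AM–GM inequality gives

$$\sum_l\|Z_l\|_F^2\ge\sum_{j=1}^p\sum_l\|P_jZ_lP_{j-1}\|_F^2\ge p\,\|E_p(z)\|_{\rm tt}^{2/p}.$$

Combining this with (18) and (19) proves all the claims. ∎

### A.5. Proof of Proposition 4.1

We use a null space argument in the manner of Recht et al. (2008). Its ingredients are a Dvoretzky-type concentration estimate (Figiel et al., 1977) and a signed version of the semicircle law of Bai & Yin (1988).

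For iid $\xi_i\sim\mathcal N(0,I_d)$, write $B(h)=\sum_ih_i\xi_i\xi_i^\top$ and $A(h)=B(h)-(\mathbf 1^\top h)I$. Expectations are always taken with $h$ fixed.

**Lemma A.1.** *Suppose $d\le r$ and there are at most $m\le r^2$ vectors. For large $r$, with probability at least $1-r^{-m}$, either some $\|\xi_i\|_2^2>2r$, or*

$$\big|\,\|B(h)\|_*-\mathrm E\|B(h)\|_*\big|\le K\sqrt{mr\log r}\,\|h\|_2\quad\text{for all }h,$$

*where $K$ is universal.*

*Proof.* Project each $\xi_i$ onto the ball of radius $\sqrt{2r}$. For unit $h$, this changes $\mathrm E\|B(h)\|_*$ by $o(1)$ and makes $\|B(h)\|_*$ a $2\sqrt{2r}$-Lipschitz function of $(\xi_i)$. By Gaussian concentration, a deviation of size $t$ from the mean has probability at most $2e^{-t^2/(16r)}$. The truncated norm and its mean are $2r^2$-Lipschitz in $h$. A union bound over an $r^{-2}$-net of the sphere, of size at most $(3r^2)^m$, finishes the proof. ∎

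**Lemma A.2.** *If $d\to\infty$ and $\zeta\triangleq\sqrt d\,\|h\|_\infty/\|h\|_2\to0$, then both $\mathrm E\|A(h)\|_*$ and $\min_\kappa\mathrm E\|A(h)+\kappa I\|_*$ equal $(\beta_*+o(1))\,d^{3/2}\|h\|_2$.*

*Proof.* Take $\|h\|_2=1$ and expand $\mathrm E\operatorname{tr}A(h)^q$ by Wick's formula. Centering removes pairings within one copy of $A(h)$. Each remaining pairing links the $q$ copies into $b$ cycles of lengths $\ell_j\ge2$. If it leaves $f$ free row indices, it contributes $d^f\prod_j\sum_ih_i^{\ell_j}$.

The $f$ row indices and $b$ sample indices are the vertices of a connected graph whose edges are the $q$ pairs, so $f+b\le q+1$. The contribution is thus at most $d^{1+q/2}\zeta^{q-2b}$ in absolute value. Only pairings with all $\ell_j=2$ survive normalization, and their sum is exactly the moment of the GOE matrix with the same covariance.

By Wigner's theorem, the mean spectral distribution of $A(h)/\sqrt d$ converges in moments, and hence in the Wasserstein distance $W_1$, to the semicircle law on $[-2,2]$. Under that law $\mathrm E|X+\kappa|\ge\mathrm E|X|=8/(3\pi)$. The functions $|x+\kappa|$ are all 1-Lipschitz, so the convergence is uniform in $\kappa$. ∎

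Now let $T=[t_1,\dots,t_m]$ and $B(h)=\sum_ih_it_it_i^\top$. Dropping the zero row and column of $M$, we have $M(x_0+h)=M(x_0)+B(h)$ for $h\in\ker\Phi$. Put

$$s=\lceil r/\log^2r\rceil,\qquad u=\lceil r\log r\rceil,\qquad\Delta=r^{3/2}/\log^3r.$$

The assumptions imply $u=o(m)$ and $m=o(r^2)$. They also imply that $\sqrt{mr\log r}$, $(k+s)^{3/2}$ and $r\sqrt k\log r$ are all $O(\Delta)$.

For $N\ge N'$, the singular values of an $N\times N'$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt{N'}+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). By union bounds, with probability tending to one:

- (a) every set of at most $k+s$ columns of $T$ has Gram matrix $r(I+o(1))$ in operator norm;
- (b) $\|T\|\le(1+o(1))\sqrt m$;
- (c) every set of $u$ columns has operator norm $O(\sqrt r\log r)$.

For an index set $\mathcal I$, let $P_{\mathcal I}$ project onto the span of the corresponding columns. Conditionally on those columns, the projections of the other columns by $P_{\mathcal I}$ and by $P_{\mathcal I}^\perp$ are standard Gaussian in the respective subspaces. There are at most $2^m$ sets $\mathcal I$, so we may assume that the estimate of Lemma A.1 holds for all these families, and for the unprojected columns.

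**Recovery:** Let $S\supset\operatorname{supp}x_0$ have size $k$, and let $0\ne h\in\ker\Phi$. Let $\mathcal J$ index the $s$ entries of $h$ outside $S$ that are largest in magnitude. Put $\mathcal I=S\cup\mathcal J$ and $h'=h_{\mathcal I^c}$. By (a), $h_{\mathcal J}\ne0$.

Clip the entries of $h'$ at its $u$-th largest magnitude to obtain $h^\flat$, and put $h^\sharp=h'-h^\flat$. Then $h^\sharp$ is $u$-sparse, and

$$\|h^\flat\|_2\ge\sqrt u\,\|h^\flat\|_\infty,\qquad\Delta\|h^\sharp\|_2\le\frac{\Delta\sqrt u}{s}\|h_{\mathcal J}\|_1=o(r)\|h_{\mathcal J}\|_1.\tag{20}$$

The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Applying this with $P_{\mathcal I}$ and then with $P_S$ gives

$$\begin{aligned}\|M(x_0+h)\|_*-\|M(x_0)\|_*\ge{}&\|P_S^\perp B(h_{\mathcal J})P_S^\perp\|_*-\|P_SB(h_{\mathcal J})P_S\|_*-\|B(h_S)\|_*\\&+\|P_{\mathcal I}^\perp B(h')P_{\mathcal I}^\perp\|_*-\|P_{\mathcal I}B(h')P_{\mathcal I}\|_*.\end{aligned}\tag{21}$$

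By (a), $\|T_{\mathcal J}^\top P_ST_{\mathcal J}\|=o(r)$ and $T_{\mathcal J}^\top P_S^\perp T_{\mathcal J}=r(I+o(1))$. The first two terms therefore total at least $(1-o(1))r\|h_{\mathcal J}\|_1$.

For the third term, $\|B(h_S)\|_*\le(1+o(1))r\|h_S\|_1$. Since $Th_{\mathcal I}=-Th'$, (a)–(c) give

$$r\|h_S\|_1\le(1+o(1))\sqrt{kr}\,\|Th'\|_2\le(\beta+o(1))r^{3/2}\|h^\flat\|_2+O(\Delta)\|h^\sharp\|_2.$$

For the fourth term, note that for fixed $\kappa$ the function $\mathrm E\|A(h)+\kappa I\|_*$ is convex in each $h_i$. By Jensen's inequality it is smallest at $h_i=0$, so clipping cannot increase it. By Lemmas A.1 and A.2 in dimension $r-|\mathcal I|$, together with (20), the fourth term is at least

$$(\beta_*-o(1))r^{3/2}\|h^\flat\|_2-O(\Delta)\|h'\|_2.$$

For the fifth term, $\mathrm E\|A(h)\|_F^2=(d^2+d)\|h\|_2^2$ implies $\mathrm E\|B(h)\|_*\le d|\mathbf 1^\top h|+2d^{3/2}\|h\|_2$. Take $d=|\mathcal I|$ and use $\mathbf 1^\top h'=-\mathbf 1^\top h_{\mathcal I}$. Lemma A.1 then bounds this term in absolute value by $o(r)\|h_{\mathcal I}\|_1+O(\Delta)\|h'\|_2$.

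Combining these estimates with (20), the right side of (21) is at least

$$(1-o(1))\,r\|h_{\mathcal J}\|_1+(\beta_*-\beta-o(1))\,r^{3/2}\|h^\flat\|_2>0,$$

uniformly in $x_0$ and $h$. This proves (i).

**Failure:** Fix a small $\eta>0$. On the support $S$, let $h_S$ be $-\eta\,\mathrm{sign}(x_0)$ minus its mean. Complete it to $h\in\ker\Phi$ by taking the minimum-norm $h_{S^c}\perp\mathbf 1$ with $Th_{S^c}=-Th_S$.

The restriction of $T_{S^c}$ to $\mathbf 1^\perp$ is standard Gaussian, with singular values $(1+o(1))\sqrt m$. Hence $\|h_{S^c}\|_2\le(1+o(1))\eta\sqrt{kr/m}$. By rotation invariance, the direction of $h_{S^c}$ is uniform in $\mathbf 1^\perp$, so

$$\|h_{S^c}\|_\infty/\|h_{S^c}\|_2=O_P\big(\sqrt{\log m/m}\big)=o_P(r^{-1/2}).$$

Lemmas A.1 and A.2 now give $\|B(h_{S^c})\|_*\le\eta rk\,(\beta_*/\beta+o_P(1))$.

The rank-one term in $M$ has nuclear norm $\|Tx_0\|_2^2/|\mathbf 1^\top x_0|=O_P(r\sqrt k)$. By (a), $\|B(x)\|_*=(1+o(1))r\|x\|_1$ for $x$ supported on $S$. For standard normal $X$ we have $\mathrm E\big||X|-\eta\big|\le\mathrm E|X|-\eta+\eta^2$. The law of large numbers therefore gives

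$$\|M(x_0+h)\|_*-\|M(x_0)\|_*\le-\eta rk\big(1-\eta-\beta_*/\beta-o_P(1)\big).$$

Take $\eta=(1-\beta_*/\beta)/2$. Every solution $\hat x$ of (8) then satisfies

$$(1+o(1))\,r\|\hat x-x_0\|_1\ge\|B(\hat x-x_0)\|_*\ge\|M(x_0)\|_*-\|M(\hat x)\|_*\ge(\eta^2-o_P(1))\,rk.$$

Since $\|x_0\|_1/k\to\sqrt{2/\pi}$ in probability, (ii) follows. ∎
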